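# On the Width Scaling of Network Capacity Under Matrix Norms: A Sharp Smoothness–Capacity Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest descent under a matrix norm has a width-independent step-size guarantee when the network is smooth, uniformly in the width $w$, on a ball of that norm. Xu, Li and Lu proposed choosing optimizers by this criterion and argued heuristically that it trades off against expressivity. We determine the trade-off. Constrain the hidden layers of a sigmoidal network by any norm that is invariant under signed permutations and dominates the spectral norm, around any spectrally bounded initialization. If the smoothness constant on this ball is $L$, then up to logarithms the ball fits at most $(wL)^{2/3}$ random examples and shatters at most $w^{5/3}L^{2/3}$ points. With two hidden layers it shatters at most $w^{3/2}L$ points. The exponents of all three bounds are attained for every $1\le L\le\sqrt w$, the second at large constant depth, by one family of norms running from Adam's to Muon's. Hence Muon's $\sqrt w$ smoothness is the least possible at full capacity, and width-independent smoothness costs a factor $w^{1/3}$. The extremal networks use local error correction to remove spikes from forward and backward signals. The same device shows that a layer-dependent norm escapes the law, with capacity $w^{2-\varepsilon}$ and polylogarithmic smoothness.

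## 1 Introduction

Networks are widened so that they can learn more, and one would like to widen them without retuning the optimizer [5]. A geometric approach to this goal treats an optimizer as steepest descent under a matrix norm [2, 3]. The step size for which descent is guaranteed is then governed by the smoothness constant $L$ of the network in that norm.

Xu, Li and Lu [1] bounded this constant on balls of the mean-normalized operator norms $(p,\mathrm{mean})\to(q,\mathrm{mean})$. Their bound is independent of the width when $q\ge2p$, which covers Adam, row normalization, and column normalization with $q\ge2$. For Muon [6] it is $O(\sqrt w)$. They also observed that the smoother geometries have smaller balls, and they compared the loss of expressivity through the scale of the admissible weights. This leaves open the question on which the choice of geometry depends:

> **How much can a network of width $w$ store if its optimization geometry has smoothness $L$?**

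We answer it for all norms that treat neurons symmetrically and satisfy the spectral condition of [4]. Let $N_{\rm rand}$ be the number of random examples that the ball can fit, and let $N_{\max}$ be the size of the largest set it shatters, both with unit margin. Theorem 1 states that
$$
N_{\rm rand}\lesssim (wL)^{2/3},\qquad N_{\max}\lesssim w^{5/3}L^{2/3},
$$
and that $N_{\max}\lesssim w^{3/2}L$ with two hidden layers. The mechanism is that storage requires rows and columns of large $\ell_1$ norm. Such a row can focus a perturbation on one neuron, and such a column can focus the backpropagated signal on the same neuron.

Theorem 2 shows that none of these exponents can be improved. The extremal norm is the largest spectral norm of an $r\times r$ submatrix, suitably scaled. It is Adam's norm at $r=1$ and Muon's at $r=w$, and it is smooth up to $r=w^{2/3}$.

The difficult case is $N_{\max}$ in deep networks. To retrieve one of many stored labels, our networks route signals through dense matrices, and dense matrices create the spikes that destroy smoothness. We separate the routing steps by blocks of layers that decode an error-correcting code and whose Jacobians are dominated by an average.

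The law has three consequences for optimizer design. First, no geometry matches Muon's capacity with polynomially better smoothness. Second, among the smooth geometries of [1] with $p\le2\le q$, the unique best is $(3/2,\mathrm{mean})\to(3,\mathrm{mean})$. In contrast, the balls of Adam and of row and column normalization around the origin have only polylogarithmic capacity. Third, the obstruction comes from using one norm in every layer, and Theorem 3 removes it by mixing Muon's and Adam's norms.

**Notation.** For $z\in\mathbb R^n$ put $\|z\|_{(p,\rm mean)}=n^{-1/p}\|z\|_p$ and $\|z\|_{\rm rms}=\|z\|_{(2,\rm mean)}$. The dual exponent of $p$ is $p^*$, and $|B|$ is the entrywise absolute value of a matrix. Constants $c,C>0$ depend only on the depth, the activation and, where present, $\varepsilon$. We write $\tilde O(X)$ for a quantity bounded by $(\log w)^CX$. We write $X\lesssim Y$ for $X\le(R\log w)^CY$, where $R$ is the radius defined below. Both $w$ and $R$ exceed sufficiently large constants.

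## 2 One Law for All Symmetric Geometries

**Definition 1 (Network).** Fix $K\ge2$. For $x\in[-1,1]^w$ set $y_0=x$ and
$$
z_l=W_ly_{l-1}+b_l,\qquad y_l=\sigma(z_l)\quad(1\le l\le K),\qquad f_\Theta(x)=\tfrac1w\langle v,y_K\rangle ,
$$
where $W_l\in\mathbb R^{w\times w}$ and $\Theta=(W_{1:K},b_{1:K},v)$.

**Assumption 1 (Sigmoidal activation).** The function $\sigma$ is odd and $C^2$, with $|\sigma|,|\sigma'|,|\sigma''|\le1$ and $\sigma'(0)\ne0$. There is $\sigma_\infty>0$ with $|\sigma(z)-\sigma_\infty|\le C/z$ for $z>0$.

An example is $\tanh$. Fix $z_0>0$ with $\sigma\ge\sigma_\infty/2$ on $[z_0,\infty)$, and $z_*$ with $\sigma''(z_*)\ne0$.

**Definition 2 (Geometry).** A *geometry* is a norm $\|\cdot\|$ on $\mathbb R^{w\times w}$ that is unchanged by permutations and sign changes of rows or of columns, and satisfies $\|\cdot\|\ge\|\cdot\|_{\rm op}$. A *center* is a tuple $W^0$ with $\|W^0_l\|_{\rm op}\le R/2$. The associated ball is
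$$
\Omega=\{\Theta:\ \|W_l-W_l^0\|\le R,\ \ \|b_l\|_\infty\le R\ \text{ for all } l,\ \ \|v\|_\infty\le R\}.
$$

Examples are the norms $(p,\mathrm{mean})\to(q,\mathrm{mean})$ with $p\le2\le q$, all Schatten norms, and maxima of these. The center may be the origin, as in [1], or a typical Gaussian initialization.

**Definition 3 (Smoothness and capacity).** The *smoothness* $L$ is the supremum of $\big|\frac{d^2}{dt^2}f_{\Theta+t\dot\Theta}(x)|_{t=0}\big|$ over $\Theta\in\Omega$, $x\in[-1,1]^w$, and directions with $\|\dot W_l\|,\|\dot b_l\|_\infty,\|\dot v\|_\infty\le1$.

The ball *fits* examples $(x_t,s_t)$, $s_t\in\{\pm1\}$, if some $\Theta\in\Omega$ has $s_tf_\Theta(x_t)\ge1$ for all $t$. We let $N_{\max}$ be the largest size of an input set on which every labeling is fitted. We let $N_{\rm rand}$ be the largest $N$ for which $N$ independent uniform inputs with independent uniform labels are fitted with probability at least $1/2$.

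By polarization, $L$ is within a factor 2 of the Lipschitz constant of the gradient in the block norm. This is the notion of smoothness used in [1], applied to a linear loss.

**Theorem 1 (Smoothness–capacity law).** *For every geometry, center and radius:*

1. $N_{\rm rand}\lesssim(wL)^{2/3}$;
2. $N_{\max}\lesssim w^{5/3}L^{2/3}$;
3. *if $K=2$, then* $N_{\max}\lesssim w^{3/2}L$.

*In parts 1 and 2, $L$ may be replaced by the smoothness of any other ball of the same geometry.*

**Remark 1 (Training time).** Suppose a geometry has $L=\tilde O(1)$ on some ball. Start any algorithm at a data-independent point with bounded $\|W_l\|_{\rm op}$, $\|b_l\|_\infty$ and $\|v\|_\infty$. If the block norms of its steps sum to at most $S$, it stays in a ball of radius $S+O(1)$. By part 1, fitting $w^{2/3+\varepsilon}$ random examples requires $S\ge w^{c}$. With width-independent steps, this takes polynomially many iterations.

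The proof compares smoothness and capacity with the same quantities. Let $\rho$ and $\chi$ be the largest $\ell_1$ norms of a row and of a column, over all matrices with $\|\Delta\|\le1$. Both are at most $\sqrt w$. Put $\kappa=\min(\rho,\chi)$. Let $\bar\chi$ be the larger of $\chi$ and the largest column $\ell_1$ norm of $W_K^0$.

### 2.1 Curvature from a Single Neuron

**Lemma 1.** $L\ge c\,\big(1+\rho^2\bar\chi/(w\log w)\big)$.

*Proof.* Take $x=0$, $v=0$ and zero biases, and move $v$ and $b_K$ along the all-ones vector. The output is $t\sigma(t)$, so $L\ge2|\sigma'(0)|$.

For the second term, let $j$ index a column of $W_K^0$ of largest $\ell_1$ norm. The rows of $W^0_{K-1}$ have Euclidean norm at most $R/2$. A random choice therefore gives $\xi\in\{\pm1\}^w$ with $\|W^0_{K-1}\xi\|_\infty\le\frac R2\sqrt{2\log2w}$.

Set $\tau=\sigma(z_0)/\sqrt{2\log 2w}$. We can arrange that $y_{K-2}=\tau\xi$. For $K=2$, take this vector as the input. For $K>2$, take $x=0$, zero biases below layer $K-2$, and $b_{K-2}=u\xi$, where $u\in[0,z_0]$ solves $\sigma(u)=\tau$.

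By symmetry, the unit ball contains matrices $U,V$ with $(U\xi)_j=\rho$ and $\|Ve_j\|_1=\chi$. One of the two choices $W_K=W_K^0\pm V$ has $\|W_Ke_j\|_1\ge\bar\chi$. Keep the other matrices at the center, and set
$$
b_{K-1}=z_*e_j-\tau W^0_{K-1}\xi,\qquad b_K=-\sigma(z_*)W_Ke_j,\qquad v=\operatorname{sign}(W_Ke_j).
$$
This point lies in $\Omega$, and it has $z_{K-1}=z_*e_j$ and $z_K=0$.

Now move $W_{K-1}$ along $U$. Since $\sigma''(0)=0$, only neuron $j$ of layer $K-1$ contributes to the second derivative, which equals
$$
\sigma'(0)\,\sigma''(z_*)\,\tau^2\rho^2\,\|W_Ke_j\|_1/w .\qquad\square
$$

### 2.2 Capacity from Row and Column Sums

**Lemma 2.** *There is a finite set $\mathcal G$ of functions with $\log|\mathcal G|\lesssim w(1+\kappa^2)$ and the following property. For each $\Theta\in\Omega$ there is a random $g\in\mathcal G$ such that, for every $x\in[-1,1]^w$,*
$$
\Pr\big(|g(x)-f_\Theta(x)|>1/4\big)\le Ke^{-w/2}.
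$$

*Proof.* We use Maurey's sampling method [18]. Put $J=\lceil(16K(2R)^K)^2\rceil$ and $A=\lceil JR\kappa\rceil$. The rows of $\Delta_l=W_l-W_l^0$ have average $\ell_1$ norm at most $R\kappa$. Hence at most $w/J$ of them have $\ell_1$ norm above $A$. Replace these rows by zero.

Every other row is the mean of a random element of $\{0,\pm Ae_1,\dots,\pm Ae_w\}$. Replace it by the average of $JA^2$ independent samples, independently across rows and layers. Round $v$ and the biases to multiples of $J^{-1/2}$. Let $g$ be the resulting network and $\tilde y_l$ its activations. The number of possible $g$ is at most
$$
(2w+1)^{KwJA^2}(2R\sqrt J+3)^{(K+1)w}.
$$

Fix $x$ and condition on $\tilde y_{l-1}\in[-1,1]^w$. Let $X_i$ be the sampling error of row $i$ on this vector, with $X_i=0$ for the discarded rows. By Hoeffding's lemma the $X_i$ are independent, centered and subgaussian with variance proxy $1/J$. Thus $\mathbb E e^{JX_i^2/4}\le\sqrt2$, and
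$$
\Pr\big(\|X\|_{\rm rms}>2/\sqrt J\big)\le e^{-w}2^{w/2}\le e^{-w/2}.
$$
The discarded rows add at most $2/\sqrt J$ to the RMS error of the activations, and the biases add at most $1/\sqrt J$. Outside an event of probability $Ke^{-w/2}$ we therefore have, for every $l$,
$$
\|\tilde y_l-y_l\|_{\rm rms}\le2R\,\|\tilde y_{l-1}-y_{l-1}\|_{\rm rms}+5/\sqrt J .
$$
Only the operator norm of the original $W_l$ enters here. It follows that $|g(x)-f_\Theta(x)|\le4K(2R)^K/\sqrt J\le1/4$. $\square$

*Proof of Theorem 1, parts 1 and 2.* We show that
$$
N_{\rm rand}\lesssim1+\kappa^2,\qquad N_{\max}\lesssim w(1+\kappa^2).\tag{1}
$$
This suffices, because Lemma 1 applied to any ball gives $1+\kappa^3\le1+\rho^2\chi\le CwL\log w$.

Fix $N$ inputs. By Lemma 2, every fitted labeling agrees with the signs of some $g\in\mathcal G$ on at least $3N/4$ of them. By Hoeffding's inequality, the fitted labelings form a fraction at most $|\mathcal G|e^{-N/8}$ of all labelings. So both capacities are at most $8\log(2|\mathcal G|)$, which proves the second bound in (1).

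For the first bound we follow the isoperimetric argument of Bubeck and Sellke [17]. Each $f_\Theta$ is $R(2R)^Kw^{-1/2}$-Lipschitz in $x$ for the Euclidean norm. Concentration on the cube (Lemma 7) gives
$$
\Pr_x\big(|f_\Theta-\mathbb Ef_\Theta|>1/4\big)\le2e^{-\nu w},\qquad\nu=c(2R)^{-2K-2}\le1/2 .
$$
Put $\eta=(3K+2)e^{-\nu w}$. Call $g\in\mathcal G$ *one-sided* if one of the sets $\{g\ge3/4\}$, $\{g\le-3/4\}$ has measure at most $\eta$. This notion does not depend on the sample.

Suppose $\Theta$ fits the sample. By Lemma 2 and Markov's inequality, some $g$ is within $1/4$ of $f_\Theta$ both on at least $7N/8$ sample points and outside a set of measure $3Ke^{-w/2}$. This $g$ is one-sided. If each label occurs at least $3N/8$ times, then each of its two sets contains at least $N/4$ sample points. A union bound gives
$$
\Pr(\text{the sample is fitted})\le2e^{-N/32}+|\mathcal G|\,2^N\eta^{N/4}.
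$$
If $16\eta\le e^{-\nu w/2}$, this is below $1/2$ once $N\ge C+C\log|\mathcal G|/(\nu w)$. Otherwise $w\lesssim1$, and the bound $8\log(2|\mathcal G|)$ suffices. $\square$

### 2.3 Two Hidden Layers, and Row and Column Normalization

On fixed inputs, write $\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|N^{-1}\sum_ts_tf(x_t)|$, with independent uniform signs $s_t$. A class that fits every labeling has $\operatorname{Rad}\ge1$. We use the contraction principle [23, Theorem 4.12]: applying to each value $f(x_t)$ a 1-Lipschitz function that vanishes at zero at most doubles $\operatorname{Rad}$.

*Proof of Theorem 1, part 3.* Let $\mathcal F_i$ be the class computed by neuron $i$ of layer 1. Its weights range within an $\ell_1$ ball of radius $R\rho$ around a fixed vector. Subtracting the value at that vector and applying contraction gives $\operatorname{Rad}(\mathcal F_i)\lesssim(1+\rho)/\sqrt N$. Flipping one sign changes each supremum by at most $2/N$. By the bounded-differences inequality, passing to $\bigcup_i\mathcal F_i$ adds at most $\sqrt{2\log w/N}$.

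The rows of $W_2$ have average $\ell_1$ norm at most $2R\bar\chi$. Those with $\ell_1$ norm above $4R^2\bar\chi$ form a fraction at most $1/(2R)$, so they contribute at most $1/2$ to the output. By contraction, the remaining second-layer neurons belong to a class with $\operatorname{Rad}\lesssim(1+\bar\chi)(1+\rho)/\sqrt N$. Their contribution lies in $R$ times the absolute convex hull of that class. Since $\rho,\bar\chi\lesssim\sqrt w$, Lemma 1 gives
$$
N_{\max}\lesssim(1+\rho)^2(1+\bar\chi)^2\lesssim w+\sqrt w\,\rho^2\bar\chi\lesssim w^{3/2}L .\qquad\square
$$

The row and column geometries of [1] lie far below the law. This follows from the classical $\ell_1$ argument of [9, 10] and does not need the spectral condition.

**Proposition 1.** *Consider the norm $(p,\mathrm{mean})\to(q,\mathrm{mean})$ with $p=1$ or $q=\infty$, centered at the origin. Then $N_{\max}\lesssim1$.*

*Proof.* Suppose all rows have $\ell_1$ norm at most $A$. The complexities of the neuron classes then obey $\operatorname{Rad}_l\le2(A\operatorname{Rad}_{l-1}+R/\sqrt N)$, with $\operatorname{Rad}_0\le\sqrt{2\log(2w)/N}$. For $q=\infty$ this applies with $A=R$.

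For $p=1$, all columns have $\ell_1$ norm at most $R$. Set to zero the rows with $\ell_1$ norm above $A$, which form a fraction at most $R/A$. The resulting $(1,\mathrm{mean})$ errors satisfy $e_l\le Re_{l-1}+2R/A$. So some $A\lesssim1$ changes the output by at most $1/2$, and the recursion applies again. $\square$

> **Message.** Storing $w^{2-o(1)}$ labels, or fitting $w^{1-o(1)}$ random examples, in a ball of polylogarithmic radius forces $L\ge w^{1/2-o(1)}$. This holds for every geometry and every center.

## 3 From Adam to Muon: Geometries That Attain the Law

For an integer $1\le r\le w$, define
$$
\|\Delta\|_{[r]}=\frac wr\max_{|S|=|S'|=r}\|\Delta_{S,S'}\|_{\rm op},\qquad
\|z\|_{(r)}=\frac1{\sqrt r}\max_{|S|=r}\|z_S\|_2 .
$$
Then $\|\cdot\|_{[1]}$ is Adam's norm $(1,\mathrm{mean})\to\infty$, and $\|\cdot\|_{[w]}$ is Muon's.

**Fact 1.**

1. $\|\Delta\|_{\rm op}\le\|\Delta\|_{[r]}\le w\max_{ij}|\Delta_{ij}|$. In particular, $\|\cdot\|_{[r]}$ is a geometry.
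2. Both $\|\Delta y\|_{(r)}$ and $\|\Delta^\top y\|_{(r)}$ are at most $\|\Delta\|_{[r]}\|y\|_{\rm rms}$.
3. Every $z$ splits as $z'+z''$ with $\|z'\|_\infty\le\|z\|_{(r)}$ and $\|z''\|_2\le\sqrt r\|z\|_{(r)}$.

*Proof.* Averaging $\|\Delta_{S,S'}^\top u\|_2^2$ over $S'$ gives $\|\Delta_{S,:}\|_{\rm op}\le\sqrt{r/w}\,\|\Delta\|_{[r]}$. The same holds for $\Delta^\top$, which proves part 2. Averaging over $S$ as well gives the first inequality of part 1, and the second is immediate. For part 3, let $z''$ keep the $r$ entries of largest magnitude. $\square$

**Theorem 2 (The law is sharp).** *Fix $0<\varepsilon<1$ and $K\ge2$. There is a radius $R=(\log w)^C$ such that, for every $1\le r\le w$, the geometry $\|\cdot\|_{[r]}$ satisfies the following.*

1. *At the origin, $N_{\rm rand}\ge cr$ and $L=\tilde O(1+r^{3/2}/w)$.*
2. *If $K\ge K_0(\varepsilon)$, there is a center with $N_{\max}\ge rw^{1-\varepsilon}$ and $L=\tilde O(1+r^{3/2}/w)$. Here $K_0(\varepsilon)=O(1/\varepsilon)$.*
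3. *If $K=2$, there is a center with $N_{\max}\ge rw^{1-\varepsilon}$ and $L=\tilde O(1+r/\sqrt w)$.*

**Remark 2.** In each part, smoothness and capacity refer to the same ball. For a target smoothness $1\le\Lambda\le\sqrt w$, take $r=\lfloor(w\Lambda)^{2/3}\rfloor$ in parts 1 and 2, and $r=\lfloor\Lambda\sqrt w\rfloor$ in part 3. This matches each part of Theorem 1. For Muon the center is immaterial, because a ball of radius $3R$ around any center contains all the networks constructed.

### 3.1 Smoothness Around a Center

A *chain* from layer $i$ to layer $j$, where $1\le i\le j\le K$, is a product $D_jW^0_jD_{j-1}\cdots W^0_{i+1}D_i$ in which the $D$'s are diagonal with entries in $[-1,1]$. Let $\phi_l$ be the largest $\infty\to\infty$ norm of a chain ending at $l$. Let $\beta_l$ be the largest $1\to1$ norm of a chain starting at $l$. These measure the forward and backward spikes that the center can produce at layer $l$.

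**Lemma 3.** *For the geometry $\|\cdot\|_{[r]}$,*
$$
L\lesssim\frac{r^{3/2}}w+\max_l\Big(\min(\phi_l,\beta_l)+(\phi_l+\beta_l)\sqrt{r/w}\Big).
$$
*If $K=2$, then also $L\lesssim1+r/\sqrt w$.*

*Proof.* Dots denote derivatives along a unit direction. Put $D_l=\operatorname{diag}\sigma'(z_l)$, $g_K=v$ and $g_l=W_{l+1}^\top D_{l+1}g_{l+1}$. The chain rule gives
$$
w\ddot f=2\langle\dot v,\dot y_K\rangle+\sum_l\Big(2\langle D_lg_l,\dot W_l\dot y_{l-1}\rangle+\sum_ig_{l,i}\,\sigma''(z_{l,i})\,\dot z_{l,i}^2\Big).
$$
In every geometry, $g_l$, $\dot z_l$ and $\dot y_l$ have RMS norm $\lesssim1$. Hence
$$
|\ddot f|\lesssim1+\max_l\frac1w\sum_i|g_{l,i}|\,\dot z_{l,i}^2.\tag{2}
$$

With $\Delta_l=W_l-W_l^0$, write
$$
\dot z_l=W_l^0\dot y_{l-1}+\zeta_l,\qquad g_l=(W^0_{l+1})^\top D_{l+1}g_{l+1}+\zeta_l'.
$$
The *sources* here are
$$
\zeta_l=\dot W_ly_{l-1}+\dot b_l+\Delta_l\dot y_{l-1},\qquad\zeta'_l=\Delta_{l+1}^\top D_{l+1}g_{l+1},\qquad\zeta'_K=v.
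$$
By Fact 1, each has $\|\cdot\|_{(r)}\lesssim1$. Unrolling, $\dot z_l$ is a sum of chains applied to sources, and $g_l$ is a sum of transposed chains applied to sources.

Split each source as in Fact 1. Chains have operator norm $\lesssim1$, so $\dot z_l=F+F'$ and $g_l=G+G'$ with
$$
\|F\|_\infty\lesssim\phi_l,\quad\|G\|_\infty\lesssim\beta_l,\quad\|F\|_2,\|G\|_2\lesssim\sqrt w,\quad\|F'\|_2,\|G'\|_2\lesssim\sqrt r .
$$
The coordinate averages of $|G|F^2$, $|G'|F^2$, $|G|F'^2$ and $|G'|F'^2$ are then respectively
$$
\lesssim\min(\phi_l,\beta_l),\qquad\lesssim\phi_l\sqrt{r/w},\qquad\lesssim\beta_lr/w,\qquad\lesssim r^{3/2}/w .
$$
This proves the first claim.

If $K=2$, the term $l=2$ in (2) is $\lesssim1$ because $g_2=v$. For $l=1$ we have $\phi_1=1$, so the term is $\lesssim\|g_1\|_{\rm rms}+\|g_1\|_\infty r/w\lesssim1+r/\sqrt w$. $\square$

### 3.2 Random Data

*Proof of Theorem 2, part 1.* At the origin $\phi_l=\beta_l=1$, so Lemma 3 bounds $L$.

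Let $N=\lceil cr\rceil$, and let $X\in\mathbb R^{w\times N}$ contain the inputs. Take a random sign matrix with $\lfloor w/2\rfloor$ rows and $N$ columns. Stack it on its negative, adding a zero row if $w$ is odd, and call the result $T$. Set
$$
W_1=\lambda T\operatorname{diag}(\mathbf 1_{s_t=-1})(X^\top X)^{-1}X^\top,\qquad b_1=z_0\mathbf 1 ,
$$
for a constant $\lambda$. By Lemma 7, with probability at least $1/2$ all $r$-row submatrices of $T$ and $X$ have norm $\tilde O(\sqrt r)$, and $\|(X^\top X)^{-1}\|_{\rm op}\le C/w$. Then $\|W_1\|_{[r]}=\tilde O(1)$.

Let $\mu$ be the mean activation of the $2\lfloor w/2\rfloor$ paired neurons. On a positive example, $\mu=\sigma(z_0)$. On a negative example, $\mu=\frac12(\sigma(z_0+\lambda)+\sigma(z_0-\lambda))$, which is at most $\sigma(z_0)/4$ for large $\lambda$.

Give every second-layer neuron the preactivation $4z_0(\mu/\sigma(z_0)-1/2)$. Give every later neuron $2z_0/\sigma_\infty$ times the mean of the previous layer. Take $v=(2/\sigma_\infty)\mathbf 1$. These matrices have entries $O(1/w)$, and the network has margin at least 1. $\square$

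### 3.3 From Circuits to Networks

Put $\delta=\varepsilon/60$. We describe the remaining constructions as circuits, whose layers may have different sizes and whose neurons may have different gates.

**Definition 4 (Circuit).** A circuit takes a *stored word* $u_0\in\mathbb R^{n_0}$ and an *address* $\alpha\in\mathbb R^d$. It computes
$$
u_l=\gamma_l(B_lu_{l-1}+A_l\alpha)\in\mathbb R^{n_l},\qquad1\le l\le K,
$$
where $\gamma_l$ applies a gate to each coordinate. Its output is the mean of $u_K$. We require that $n_l\le w^{1-\delta}$ and that $B_1$ is an identity or a stack of two identities. We also require the following to be $\tilde O(1)$:

- $d$ and the entries of $\alpha$ and $A_l$;
- the RMS operator norms of the $B_l$;
- the sup norms and Lipschitz constants of the gates;
- all preactivations, on the words and addresses used.

Call a matrix *regular* if its $\infty\to\infty$ and $(1,\mathrm{mean})\to(1,\mathrm{mean})$ norms are $\tilde O(1)$. By the Schur test, its RMS operator norm is then $\tilde O(1)$.

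**Lemma 4.** *Every circuit determines a center $W_1^0=0$, $W_l^0=E_lB_lP_{l-1}$, with the following properties.*

1. *$E_l$ and $P_l$ are regular. Each row of $E_l$ and each column of $P_l$ has at most one nonzero entry. The entries of $P_l$ are $\tilde O(n_l/w)$, and $|P_l||E_l|$ is diagonal with entries $\tilde O(1)$.*
2. *Let $r'=\lceil rn_0/w\rceil$. There are inputs $x_{i,\alpha}$, $i\le r'$, and a radius $R=\tilde O(1)$ for which the following holds. Suppose $T\in\mathbb R^{n_0\times r'}$ has entries $\tilde O(1)$ and all its $r'\times r'$ submatrices have norm $\tilde O(\sqrt{r'})$. Then some $\Theta$ in the $\|\cdot\|_{[r]}$ ball has $f_\Theta(x_{i,\alpha})$ within $1/2$ of twice the circuit's output on $(T_{:,i},\alpha)$, for all $i$ and $\alpha$. For $l\ge2$, the entries of $W_l-W_l^0$ are $\tilde O(1/w)$.*

*Proof.* **Neurons.** By Lemma 8, each gate of layer $l$ can be approximated on its range, within any $\eta_l=(\log w)^{-C_l}$, by $\tilde O(1)$ units of $\sigma$ with coefficients $\tilde O(1)$. Replicate these units in the first half of network layer $l$, so that each circuit neuron owns between $w/(8n_l)$ and $w/(2n_l)$ network neurons. Let $E_l$ multiply a circuit preactivation by the slopes of its units. Let $P_l$ combine the units with their outer coefficients and average over replicas. These matrices satisfy part 1.

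The second half of each layer carries the $d$ address entries in the same way, through identity gates. Each entry owns $w/\tilde O(1)$ neurons. So all weights that read the address are $\tilde O(1/w)$, and we place them in $W_l-W_l^0$. Choose $v$ to return twice the mean of $P_Ky_K$. Then $v$ and the biases have entries $\tilde O(1)$.

**The table.** By Lemma 7 there is $\Phi\in\{\pm1\}^{\lfloor w/2\rfloor\times r'}$ with $\|(\Phi^\top\Phi)^{-1}\|_{\rm op}\le C/w$ whose submatrices with at most $r$ rows have norm $\tilde O(\sqrt r)$. The first half of $x_{i,\alpha}$ is $\Phi_{:,i}$. The second half contains the address, rescaled into $[-1,1]$ and replicated.

Put $U=E_1B_1T$, and let $W_1$ act on the first half by $U(\Phi^\top\Phi)^{-1}\Phi^\top$. This produces the required first-layer preactivations exactly.

To bound its norm, fix $|S|=r$ and a unit vector $y$. Then
$$
\|U_{S,:}y\|_2^2\le\tilde O(1)\sum_jm_j(Ty)_j^2,
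$$
with multiplicities $m_j\le w/n_0$ that sum to at most $r$. If $r'=1$, this is $\tilde O(r)$ by the bound on the entries. Otherwise $r'\le2rn_0/w$, and the sum is at most $w/n_0$ times the sum of the $r'$ largest $(Ty)_j^2$, which is again $\tilde O(r)$. So every $r\times r$ submatrix of $W_1$ has norm $\tilde O(r/w)$, and $\|W_1\|_{[r]}=\tilde O(1)$.

**Errors.** Let $e_l$ be the RMS error of $P_ly_l$ plus the largest error in an address entry. Then $e_1\le2\eta_1$ and $e_l\le M_le_{l-1}+2\eta_l$. The factor $M_l=\tilde O(1)$ depends on the circuit and on the global Lipschitz constants of the layer-$l$ approximants, but not on $\eta_1,\dots,\eta_{l-1}$. Choosing $C_K,C_{K-1},\dots,C_1$ in this order makes $e_K\le1/4$. $\square$

### 3.4 Selectors and Dampers

Fix a prime $Q$ between $(\log w)^{1/\delta}$ and twice that number. For $n=Q^m\le w$, let
$$
H=\{0,\dots,\lfloor(Q-2)/m\rfloor\}^m\subset\mathbb F_Q^m .
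$$
Since $(Q-1)/m\ge Q/\log w\ge Q^{1-\delta}$, we have $|H|\ge n^{1-\delta}$.

By interpolation, every function $H\to\mathbb F_Q$ extends to a polynomial $G$ of total degree at most $Q-2$, its Reed–Muller codeword. Since $\sum_{\tau\in\mathbb F_Q}\tau^j=0$ for $0\le j\le Q-2$, we have the standard local decoding identity [19]
$$
G(a)=-\sum_{\tau\ne0}G(a+\tau y)\qquad\text{for all }a,y\in\mathbb F_Q^m.\tag{3}
$$

Words over $\mathbb F_Q$ are passed to circuits as integer representatives of magnitude at most $Q$. Let $\psi$ be the $Q$-periodic gate that equals the centered residue of $j$ on $[j-\frac14,j+\frac14]$ for each integer $j$, and is linear in between.

The *random lift* of a residue $j\in\{0,\dots,Q-1\}$ is $j-Q$ with probability $j/Q$, and $j$ otherwise. It has mean zero.

The first block retrieves one addressed symbol.

**Lemma 5 (Selector).** *There are $J=\tilde O(1)$, an encoding $\mathbb F_Q^H\to\mathbb F_Q^{nJ}$, and a three-layer block that returns the message symbol at a given address $a\in H$. Every neuron of its second layer already holds this symbol. The first matrix is a stack of two identities, and the third is regular. The second, called the* Fourier matrix, *has RMS operator norm $\tilde O(1)$, while its $\infty\to\infty$ and $(1,\mathrm{mean})\to(1,\mathrm{mean})$ norms are $\tilde O(\sqrt n)$.*

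*Proof.* Let $\omega=e^{2\pi\mathrm i/Q}$. Let $\bar G$ consist of independent random lifts of the codeword, and put
$$
\hat G(\xi)=n^{-1/2}\sum_y\bar G(y)\,\omega^{-\langle\xi,y\rangle}.
$$
By Hoeffding's inequality we may fix lifts with $\max_\xi|\hat G(\xi)|\le A/2$, where $A=CQ\sqrt{\log w}$.

The convex hull of the $Q$-th roots of unity contains the disc of radius $1/2$. So we can draw independent $\vartheta_j(\xi)\in\mathbb F_Q$, $j\le J$, with $\mathbb E\,\omega^{\vartheta_j(\xi)}=\hat G(\xi)/A$. The variable
$$
\tilde G(y)=\operatorname{Re}\frac A{J\sqrt n}\sum_{\xi,j}\omega^{\vartheta_j(\xi)+\langle\xi,y\rangle}
$$
has mean $\bar G(y)$ and variance proxy $A^2/J$. For $J=\lceil CA^2Q^2\log w\rceil$, some outcome has $|\tilde G(y)-\bar G(y)|\le1/(4Q)$ for all $y$. Such an outcome $\vartheta$ is the encoding.

The first layer computes the real and imaginary parts of $\omega^{\vartheta_j(\xi)+\langle\xi,a\rangle}$, using cosine and sine gates. The address enters linearly.

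The second layer has one neuron for each $y\in\mathbb F_Q^m$, with gate $\psi$ and preactivation $-\sum_{\tau\ne0}\tilde G(a+\tau y)$. This is a linear function of the first layer that does not depend on $a$ or on the message. By (3), it is within $1/4$ of an integer congruent to $G(a)$. The third layer averages over $y$ and applies $\psi$.

The Fourier matrix averages over $j$, multiplies by $A$, applies a unitary transform, takes real parts, and sums $Q-1$ permutations. So its RMS operator norm is $\tilde O(1)$. Its entries are at most $QA/(J\sqrt n)$, which gives the other two bounds. $\square$

The second block transmits a whole message, yet flattens every infinitesimal perturbation.

**Lemma 6 (Damper).** *For $\ell\le w$ there is an encoding $\mathbb F_Q^\ell\to\mathbb F_Q^{\ell'}$, with $\ell\le\ell'\le\ell w^{4\delta}$, that is inverted by a block of $O(1/\delta)$ layers of size at most $\ell w^{5\delta}$. All matrices of the block are regular, and the product of their absolute values has entries $\tilde O(1/\ell')$.*

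*Proof.* Use the code above with $n$ the largest power of $Q$ not exceeding $w^\delta$, and put $k=|H|\ge w^{\delta/2}$. Let $M=O(1/\delta)$ be the least positive integer with $k^M\ge\ell$. Fill an array indexed by $H^M$ with the message symbols, repeating them as evenly as possible.

Extend the array by tensor-product interpolation to $(\mathbb F_Q^m)^M$. The result is a Reed–Muller codeword along each of the $M$ axes. Its length is
$$
\ell'=n^M\le(\ell k)^{1/(1-\delta)}\le\ell w^{4\delta}.
$$

We restrict the axes to $H$ one at a time, using two layers for each. For every setting of the other axes, the first layer has a neuron $(a,y)\in H\times\mathbb F_Q^m$ that evaluates the right side of (3). The second averages over $y$. Both apply $\psi$. Every layer has at most $k\ell'$ neurons.

The first matrix has absolute row sums $Q-1$ and absolute column sums $(Q-1)k$, and it enlarges the dimension by the factor $k$. So it is regular, as is the averaging matrix.

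For $\tau\ne0$, the map $y\mapsto a+\tau y$ is a bijection. Hence the product of the absolute values of the two matrices is $Q-1$ times the uniform average along the axis. After all $M$ axes, the product has constant entries $(Q-1)^M/\ell'$. A final regular layer averages the repetitions of each symbol. $\square$

### 3.5 Storage Without Spikes

*Proof of Theorem 2, parts 2 and 3.* **Two hidden layers.** Use the first two layers of a selector, with $n$ the largest power of $Q$ not exceeding $w^{1-2\delta}$. A stored word encodes any labeling $H\to\{\pm1\}\subset\mathbb F_Q$, and the circuit outputs the label at the address. Here $n_0\ge|H|\ge w^{1-4\delta}$.

**Deep networks.** Use selectors with $n$ the largest power of $Q$ not exceeding $w^{1/3-9\delta}$, so that $|H|\ge w^{1/3-10\delta}$. Addresses are triples $(a_1,a_2,a_3)\in H^3$.

One *round* encodes a family of words of length $\ell$, indexed by $H$, as a single word. For each of the $\ell$ positions it applies the selector encoding across the family. It then concatenates the results and applies the damper encoding twice. The new length lies between $\ell nJ$ and $\ell nJw^{8\delta}$. Two dampers followed by $\ell$ parallel selectors recover the word with a given index. Parallel copies have the same mean-normalized operator norms as one copy.

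Three rounds, over $a_3$, then $a_2$, then $a_1$, encode a labeling of $H^3$ as one word. The circuit begins with the layer $u_1=\psi(u_0)$ and continues with

$$
\text{damper, damper, selector};\quad\text{damper, damper, selector};\quad\text{damper, damper, selector}.
$$

It has $O(1/\delta)$ layers, each of size at most $2(nJ)^3w^{25\delta}\le w^{1-\delta}$. We pad it to depth $K$ with one-neuron layers. Here $n_0\ge|H|^3\ge w^{1-30\delta}$.

**Capacity.** In both cases, take any labeling of the inputs $x_{i,\alpha}$ of Lemma 4. For each $i$, encode its labels as a word, and let the columns of $T$ be independent random lifts of these words. The first-layer gates are $Q$-periodic, so lifting does not change the output. The entries of $T$ are independent, centered and bounded by $Q$. By Lemma 7, some outcome meets the hypothesis of Lemma 4, and the labeling is fitted.

Both $n_0$ and the number of addresses are at least $w^{1-30\delta}$. Therefore
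$$
N_{\max}\ge\frac{rn_0}w\,w^{1-30\delta}\ge rw^{1-\varepsilon}.
$$

**Smoothness.** For $K=2$, Lemma 3 applies directly.

In the deep case, Lemma 4 shows that all $W_l^0$ have operator norm $\tilde O(1)$. All are regular except the three Fourier matrices, whose $\infty\to\infty$ and $1\to1$ norms are $\tilde O(w^{1/6})$. If a damper consists of $B_{i+1},\dots,B_j$, then entrywise
$$
|W_j^0|\cdots|W_{i+1}^0|\le\tilde O(1)\,|E_j|\,|B_j|\cdots|B_{i+1}|\,|P_i|\le\tilde O(1/w).
$$
So a chain across a whole damper maps $(1,\mathrm{mean})$ to $\ell_\infty$ with norm $\tilde O(1)$, whatever its diagonal factors.

Fix $l$. List $W_l^0,W^0_{l-1},\dots$ until a whole damper has been listed or the network ends. The part of a chain below that damper is controlled in RMS norm, and the damper converts this to sup-norm control. Hence $\phi_l=\tilde O(1)$ unless the list contains a Fourier matrix. It contains at most one, so always $\phi_l=\tilde O(w^{1/6})$. By transposition, the same statements hold for $\beta_l$ and the list $W^0_{l+1},W^0_{l+2},\dots$

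Between consecutive Fourier matrices lie two disjoint dampers, and layer $l$ cuts at most one of them. So the two lists cannot both contain a Fourier matrix, and $\min(\phi_l,\beta_l)=\tilde O(1)$. Finally,
$$
w^{1/6}\sqrt{r/w}=(r^{3/2}/w)^{1/3}\le1+r^{3/2}/w,
$$
and Lemma 3 completes the proof. $\square$

> **Message.** Large curvature needs a forward spike and a backward spike at the same neuron. Error correction keeps the spikes of the center apart, so the curvature is only what the geometry itself forces.

## 4 Extension to Layer-Dependent Geometries

We now allow each hidden layer its own geometry, both in the ball and in the definition of $L$.

**Theorem 3.** *If $K=2$, then $N_{\max}\lesssim w^{3/2}L$ for every pair of geometries and every center.*

*If $K\ge K_0(\varepsilon)$, give the first layer Muon's norm and all other layers Adam's. Then there are a center and a radius $\tilde O(1)$ with*
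$$
N_{\max}\ge w^{2-\varepsilon}\qquad\text{and}\qquad L=\tilde O(1).
$$

*Proof.* For $K=2$, Lemma 1 and Section 2.3 use only the row constant $\rho$ of the first geometry and the column constant $\chi$ of the second. They apply unchanged.

For the second claim, use the deep construction with $r=w$. By Lemma 4, $\|W_l-W_l^0\|_{[1]}=\tilde O(1)$ for $l\ge2$, so the capacity bound holds in the mixed ball.

In the proof of Lemma 3, all sources now have sup norm $\tilde O(1)$, except that $\zeta_1$ is bounded only in RMS norm. Let $l_0$ be the last layer of the first damper. For $l\le l_0$, the second damper gives $\beta_l=\tilde O(1)$. Hence $\|g_l\|_\infty=\tilde O(1)$, and the term for layer $l$ in (2) is $\tilde O(1)$.

For $l>l_0$, the image of $\zeta_1$ under the first damper has sup norm $\tilde O(1)$ and can be treated as a source at layer $l_0$. The estimates of Lemma 3 then apply with $r=1$, and again give $\tilde O(1)$. $\square$

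## 5 Discussion

### 5.1 Related Work

**Optimizer geometry.** The view of optimizers as steepest descent under layerwise norms is developed in [2, 3]. The smoothness criterion, the role of the quadratic term in (2), and the question of its cost in expressivity come from [1]. The criterion is extended to depth in [7]. The smoothness estimates of [1] are upper bounds for particular norms, whereas Theorem 1 gives a lower bound for every geometry in terms of its capacity. Kim et al. [8] study the capacity reached by spectral optimizers in an associative memory model. Our bounds concern everything in the ball, whichever algorithm explores it.

**Norm-based capacity.** Upper bounds for particular norms include [9, 10, 11, 12], and Lemma 2 uses Maurey sampling as in [11]. For one hidden layer, Vardi, Shamir and Srebro [13] show that spectral control allows capacity linear in the width. Section 3.2 follows their idea of detecting a random vector through the nonlinearity. Daniely and Granot [14] shatter nearly $w^2$ points at a margin that is of order $w^{-1/2}$ in our normalization. Balls around a nonzero center are studied in [15, 16]. These works do not relate capacity to smoothness in the parameters.

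**Other tools.** The law of robustness [17] bounds the Lipschitz constant in the *input* from below, and we borrow its isoperimetric step. Locally decodable codes were used in the geometry of normed spaces by Briët, Naor and Regev [20]. The threshold $w^{2/3}$ is also the order of the largest dimension of an almost Euclidean subspace of $\ell_3^w$ [21], in line with the cubic form in (2).

### 5.2 Which $p$ and $q$ Are Best?

**Corollary 1.** *Let $1\le p\le2\le q\le\infty$ and $\theta=2/\max(q,p^*)$. For the geometry $(p,\mathrm{mean})\to(q,\mathrm{mean})$ and every center,*
$$
N_{\rm rand}\lesssim w^\theta,\qquad N_{\max}\lesssim w^{1+\theta}.
$$
*At a suitable radius $\tilde O(1)$, the origin has $N_{\rm rand}\ge cw^\theta$. If $K=2$ or $K\ge K_0(\varepsilon)$, some center has $N_{\max}\ge w^{1+\theta-\varepsilon}/2$. In the smooth range $q\ge2p$ we have $\theta\le2/3$, with equality only at $(p,q)=(3/2,3)$.*

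*Proof.* Norm comparison gives $\rho\le w^{1/q}$ and $\chi\le w^{1/p^*}$. The upper bounds follow from (1).

Let $r=\lfloor w^\theta\rfloor$. By Fact 1, $\|z\|_{(s,\rm mean)}\le2\|z\|_{(r)}$ for $s\in\{q,p^*\}$. Suppose $\|\Delta\|_{[r]}\le1$, and let $u$ be an $r$-sparse unit vector. Then $\|\Delta^\top u\|_{(r)}\le\sqrt r/w$, so Hölder's inequality gives $|u^\top\Delta y|\le2\sqrt r\|y\|_{(p,\rm mean)}$. Hence $\|\Delta\|_{(p,\rm mean)\to(q,\rm mean)}\le4$, and Theorem 2 gives the lower bounds.

Finally, $q\ge2p$ is equivalent to $2/q+1/p^*\le1$, which gives the last claim. $\square$

At the origin, $\dot z_l$ is bounded in $(q,\mathrm{mean})$ and $g_l$ in $(p^*,\mathrm{mean})$. So (2) and Hölder's inequality give $L\lesssim1$ for $q\ge2p$, as in [1].

> **Message.** Up to logarithms and factors $w^\varepsilon$:
>
> | Geometry | $L$ at the origin | $N_{\rm rand}$ at the origin | $N_{\max}$ at the best center |
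> |---|---|---|---|
> | Adam, row ($p\le2$), column ($q\ge2$) | $1$ | $1$ | $w$ |
> | $(3/2,\mathrm{mean})\to(3,\mathrm{mean})$ | $1$ | $w^{2/3}$ | $w^{5/3}$ |
> | Muon | $\sqrt w$ | $w$ | $w^2$ |
>
> Row and column normalization have the same capacity exponents.

## 6 Conclusion

We have determined the exponents of the trade-off between smoothness and capacity for symmetric matrix norms that dominate the spectral norm. When all hidden layers share a norm, Muon's geometry is optimal at full capacity, and width-independent smoothness costs a factor $w^{1/3}$. At larger depth, a layer-dependent norm and a suitable center remove this cost.

The results concern worst-case smoothness, bounded activations and the existence of fitting networks. They do not show that training finds these networks or meets the worst curvature. The lower bounds on $N_{\max}$ use designed inputs and, except for Muon, a designed center. The exact value of $N_{\max}$ at the origin for intermediate geometries remains open, as does the law for $N_{\max}$ at a fixed depth above two. We also do not give an efficient steepest-descent oracle for $\|\cdot\|_{[r]}$ with $1<r<w$.

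## Appendix A: Auxiliary Lemmas

**Lemma 7.**

1. *If $x$ is uniform on $[-1,1]^w$ and $F$ is $M$-Lipschitz for the Euclidean norm, then $\Pr(|F-\mathbb EF|>t)\le2e^{-ct^2/M^2}$.*
2. *Let $X$ have at most $w$ rows, at most $r$ columns, and independent centered entries bounded by $B$. With probability at least $0.9$, every submatrix with at most $r$ rows has operator norm at most $CB\sqrt{r\log w}$.*
3. *Let $X\in\mathbb R^{n\times m}$ have independent entries, all uniform on $[-1,1]$ or all uniform on $\{\pm1\}$. If $n\ge C$ and $m\le cn$, then $X^\top X\succeq cnI$ with probability at least $0.9$.*

*Proof.* Parts 1 and 3 follow from [22, Theorems 5.2.10 and 4.6.1]. By [22, Theorem 4.4.5], a fixed submatrix in part 2 has norm at most $CB(\sqrt r+t)$ with probability at least $1-2e^{-t^2}$. Take $t=C\sqrt{r\log w}$ and a union bound over row sets. $\square$

**Lemma 8.** *Let $A\ge2$, and let $\gamma:[-A,A]\to[-A,A]$ be $A$-Lipschitz. There is a function $\sum_{k\le h}\mu_k\sigma(\lambda_ku+\nu_k)$ within $1/A$ of $\gamma$ on $[-A,A]$, with $h,|\mu_k|,|\lambda_k|,|\nu_k|\le A^C$.*

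*Proof.* Divide $[-A,A]$ into $n=\lceil CA^3\rceil$ intervals of length $\tau$, with endpoints $u_0,\dots,u_n$. The step function
$$
\gamma(u_0)+\sum_{k\ge1}\big(\gamma(u_k)-\gamma(u_{k-1})\big)\mathbf 1_{u\ge u_k}
$$
is within $A\tau$ of $\gamma$. Replace each indicator by $\frac12\big(1+\sigma(\lambda(u-u_k))/\sigma_\infty\big)$.

The at most two endpoints at distance less than $\tau$ from $u$ contribute an error $O(A\tau)$. By Assumption 1, the others contribute $O(nA/\lambda)$ in total. With $\lambda=CnA^2$, the total error is at most $1/A$. The constant term is produced by a unit with slope zero and bias $z_0$. $\square$
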